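# From Accuracy Certificates to Algorithms for Convex Families of Black-Box Problems

Claude

*Autonomous unpublished manuscript*

Nemirovski, Onn, and Rothblum showed that a black-box method for convex minimization cannot guarantee its accuracy without collecting an accuracy certificate. We prove a converse in which the objectives need not be convex. We assume instead that the *family of instances* is convex, and that the oracle is linear in the instance and admits finitely many queries. Suppose that objective values lie in $[0,1]$, there are $M$ candidate solutions, and every instance has a certificate of accuracy $\epsilon$ made of $C$ oracle answers. Then a randomized method finds and certifies a solution of accuracy $\epsilon+\eta$ in $O(C\eta^{-1}\ln M)$ expected calls, and this bound is optimal in general. If the certificates can be chosen locally constant, with at most $k$ of them overlapping, a deterministic method attains accuracy $\epsilon$ in $O(k^2C\ln M)$ calls. These bounds concern oracle calls only. For one family we also make the construction efficient: an integer-valued submodular function on a product of arbitrary, explicitly given finite lattices can be minimized from its value oracle in weakly polynomial time.

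*Key words*: accuracy certificates; oracle complexity; convex families; cutting plane methods; submodular functions; lattices

*MSC subject classification*: Primary: 90C60; secondary: 90C26, 90C27, 68Q25

## 1. Introduction.

We begin with the minimization problem

$$\mathrm{Opt}(f)=\min_{y\in Y}f(y),\tag{1}$$

where $Y$ consists of $M$ points. Typically $M$ is exponentially large, as for the vertices of a cube or a fine net in a solid (a compact convex set with nonempty interior). The instance $f$ belongs to a known family $\mathcal F$, and everything else about it must be learned from an oracle.

Two tasks can be posed. The first is to *find* an approximate solution. The second is to *certify* one: knowing $f$ completely, to exhibit a few oracle answers that prove the accuracy of a solution to somebody who knows only $\mathcal F$.

For convex objectives, Nemirovski et al. [18, Proposition 2.2] showed that the first task contains the second, and they gave certificates a definite form. Take search points $x^t$ in a solid $\mathbf B$, the subgradients $e_t$ reported there, and convex weights $\xi_t$. The residual

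$$\epsilon_{\rm cert}=\max_{x\in\mathbf B}\sum_t\xi_t\langle e_t,x^t-x\rangle\tag{2}$$

bounds the error of the best search point, because

$$f(x^t)-f(y)\le\langle e_t,x^t-y\rangle.\tag{3}$$

They also showed that cutting plane methods make the residual small for *every* bounded vector field. An inequality like (3) is therefore all that an algorithm needs. This raises two questions. Which families of problems admit such an inequality? And do short certificates, of whatever form, suffice for an algorithm?

In general they do not. A function that vanishes at one unknown point and equals $1$ elsewhere is certified by one query, while finding the point takes order $M$ queries.

We answer both questions for *convex families*. In such a family a mixture of two instances is again an instance, and the oracle answers mix accordingly. Convex functions and submodular functions form convex families. So do the averages of a fixed, possibly nonconvex, loss over an unknown distribution. With objective values in $[0,1]$ and finitely many admissible queries, our results are as follows.

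- If every instance has an $\epsilon$-certificate of size $C$, then the family satisfies a randomized version of (3), up to $\epsilon$, on the simplex of distributions on $Y$. A certified $(\epsilon+\eta)$-solution can then be found in $O(C\eta^{-1}\ln M)$ expected calls (Theorem 3.1). The bound is tight in all three parameters simultaneously when $M$ is large, and randomization is necessary (Proposition 3.1).
- If the certificates can be chosen locally constant, with overlaps of order $k$, then a deterministic method finds an $\epsilon$-solution in $O(k^2C\ln M)$ calls (Theorem 3.2). In particular, take a $C^1$-compact convex family of functions with uniformly Lipschitz gradients on an $n$-dimensional solid, in which all stationary points are global minimizers. Its members can be minimized with a number of calls polynomial in $n$ and logarithmic in the relative accuracy (Corollary 3.1).
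- For scalar answers in $[0,1]$, suppose that a quantum algorithm estimates $\mathrm{Opt}(f)$ within $\epsilon$ in $N$ calls and tolerates oracle errors of size $\delta$. Then a classical method with exact answers attains expected error $2\epsilon+\eta$ in $O(N^4\delta^{-2}\eta^{-2}\ln M)$ calls (Theorem 4.1).

One may object that these statements count oracle calls and say nothing about running time. In this generality that is unavoidable: quadratic functions on $\{0,1\}^n$ are determined by $O(n^2)$ values and are NP-hard to minimize. The results do identify what to look for when designing an algorithm, namely an *instance-independent* rule that assigns queries and trial points to a distribution on $Y$. In the following example we find such a rule explicitly.

**Example.** Let $Y$ be a product of finite lattices, and let $f$ be submodular and given by a value oracle. Polynomial-time minimization is known for distributive factors (Grötschel et al. [11]) and for certain lattices built from these, including the pentagon (Krokhin and Larose [15]). For diamonds, Kuivinen [16] gave a pseudopolynomial algorithm and Fujishige et al. [10] a polynomial one. Thapper and Živný [21] handle all lattices when $f$ is an explicit sum of submodular terms of bounded arity. To the best of our knowledge, the oracle problem for arbitrary factors has remained open. Theorem 5.1 solves it in weakly polynomial time, for integer-valued $f$ and factors given by their meet and join tables.

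Several earlier results are close in spirit. For total Boolean functions, deterministic query complexity is at most the square of certificate complexity (see Buhrman and de Wolf [3]). That argument does not apply to promise problems such as ours. The halving bounds of exact learning (Hegedüs [14]) involve the logarithm of the number of *instances*, which here is infinite.

Our use of minimax duality follows an idea from bandit theory (Bubeck et al. [2], Lattimore and Szepesvári [17]). The closest result there is due to Foster et al. [9], who characterize adversarial regret under noisy feedback through the convex hull of the model class. The second half of the proof of Theorem 4.1 is of this type. Theorem 3.2 extends the use of Brouwer's theorem for finding balanced queries, known for contractions (Chen et al. [6], Haslebacher et al. [13]). Inequalities of type (3) for particular nonconvex classes were systematized by Pedramfar and Aggarwal [19]. For DR-submodular maximization, the preprint [22] matches such comparisons with a query lower bound.

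Section 2 sets up the model. Section 3 contains the main results, §4 treats inexact oracles, and §5 treats lattices. All proofs are collected in §6.

## 2. Convex families, certificates, and convex structures.

### 2.1. The model.

A *convex family* consists of the following data.

- A nonempty convex set $\mathcal F$ of instances in a normed space.
- A finite set $\mathcal Q$ of queries. The answer $f[q]$ to a query $q$ is a finite-dimensional vector depending linearly on $f$.
- Sets $Y\subseteq X\subseteq\mathcal Q$ of *competitors* and *feasible points*, with $|Y|=M\ge2$. For $x\in X$, one entry of $f[x]$ is the objective value $f(x)\in[0,1]$.

An *$\epsilon$-solution* is a point $x\in X$ with $f(x)\le\mathrm{Opt}(f)+\epsilon$. A method knows the above data and pays only for oracle calls. The size of $\mathcal Q$ enters none of our bounds.

Values and derivatives of any order are linear oracles. Subgradient oracles are covered as well, by taking as an instance a convex function together with a selection of its subgradients.

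### 2.2. Certificates.

A *probe* is a pair $(Q,x)$ with $Q\subseteq\mathcal Q$ and $x\in Q\cap X$. Its size is $|Q|$, and $x$ is its *trial point*. The best lower bound on $f(y)$ implied by the answers on $Q$ is

$$\underline f_Q(y)=\inf\{g(y):\ g\in\mathcal F,\ g[q]=f[q]\ \ \forall q\in Q\}.\tag{4}$$

The probe is an *$\epsilon$-certificate* for $f$ if

$$\underline f_Q(y)\ge f(x)-\epsilon\qquad\forall y\in Y.\tag{5}$$

Thus any valid deduction from the answers is allowed.

A deterministic method that always finds an $\epsilon$-solution in $N$ calls yields $\epsilon$-certificates of size at most $N+1$. It suffices to take its queries together with its output, since it behaves identically on all instances giving the same answers.

### 2.3. Convex structures.

Let $\Delta(Y)$ be the simplex of distributions on $Y$, with vertices $\mathbf 1_y$. A *convex structure* of defect $\epsilon$, cost $C$, and width $R$ assigns to every $p\in\Delta(Y)$ a random experiment whose law does not depend on the instance. The experiment selects at most $C$ queries, a trial point $x=x(p)\in X$, and a rule converting the answers into a vector $e\in\mathbb R^Y$ with $\max e-\min e\le R$. For every $f\in\mathcal F$ we require

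$$\text{(a)}\quad\mathbb E\,e(y)\le f(y)\quad\forall y\in Y,\qquad\qquad\text{(b)}\quad\mathbb E\langle e,p\rangle\ge\mathbb E f(x)-\epsilon.\tag{6}$$

The vector field $\Phi(p)=\mathbb E\,e$ then satisfies the counterpart of (3):

$$\mathbb E f(x(p))-f(y)\le\epsilon+\langle\Phi(p),p-\mathbf 1_y\rangle.\tag{7}$$

**Proposition 2.1.** *Let a convex structure of defect $\epsilon$, cost $C$, and width $R$ be given.*

(i) *For any $p^1,\dots,p^\tau\in\Delta(Y)$ and convex weights $\xi_t$,*

$$\sum_t\xi_t\,\mathbb E f(x(p^t))\le\mathrm{Opt}(f)+\epsilon+\epsilon_{\rm cert},$$

*where $\epsilon_{\rm cert}$ is the residual (2) of the field $\Phi$ on $\Delta(Y)$.*

(ii) *There is an online method that, for every sequence $f_1,\dots,f_T\in\mathcal F$ fixed in advance, chooses $x^t$ before querying $f_t$, makes at most $C$ calls to $f_t$, and ensures*

$$\mathbb E\sum_{t=1}^Tf_t(x^t)-\min_{y\in Y}\sum_{t=1}^Tf_t(y)\le\epsilon T+R\sqrt{T\ln(M)/2}.$$

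## 3. From certificates to algorithms.

### 3.1. A generic elimination scheme.

In the following scheme, a set of surviving competitors plays the role of the localizer of a cutting plane method.

**Algorithm 3.1** (with tolerance $\gamma$)

*Initialization*: Set $S=Y$.

*Step*:

(i) Choose one or more probes, depending only on $S$, and make their queries.

(ii) Delete from $S$ every $y$ such that $\underline f_Q(y)\ge f(x)-\gamma$ for one of these probes $(Q,x)$.

(iii) If $S$ is empty, output the best trial point seen so far. Otherwise perform another step.

On termination every competitor has been deleted. Hence the output is a $\gamma$-solution, and all the queries made, together with the output, form a $\gamma$-certificate. It remains to choose the probes.

### 3.2. The main result.

**Theorem 3.1.** *Let $\epsilon\in[0,1]$, and assume that every instance of a convex family has an $\epsilon$-certificate of size at most $C$.*

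(i) *The family has a convex structure of defect $\epsilon$, cost $C$, and width $1$. Its experiment draws a probe $(Q,x)$ and returns $e=\underline f_Q$.*

(ii) *Let $\eta\in(0,1]$. Run Algorithm 3.1 with $\gamma=\epsilon+\eta$, drawing one probe per step from this structure, with $p$ uniform on $S$. For every instance, the expected number of steps is at most*

$$1+3\eta^{-1}(1+\ln M).$$

*Each step consists of at most $C$ nonadaptive calls.*

By Proposition 2.1(ii), short certificates for the offline problem also give an online method with $C$ calls per round.

**Proposition 3.1.** (i) *Let $c,B\ge1$ and $m\ge\max\{(cB)^2,2^{12}\}$ be integers. There is a convex family with $M=m+1$ in which every instance has a $0$-certificate of size at most $2c+1$, and which has the following property. Every randomized method that finds a $\frac1{5B}$-solution with probability at least $1/2$ on each instance needs at least $cB\log_2(m)/68$ calls in the worst case.*

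(ii) *For $\epsilon\in(0,1)$ and every $M\ge 2$, there is a convex family with $\epsilon$-certificates of size $1$ on which every deterministic method making at most $\epsilon M-1$ calls has worst-case error $1$.*

### 3.3. Deterministic methods and high accuracy.

Proposition 3.1 shows that removing randomization or the factor $1/\eta$ requires a further assumption. One assumption removes both.

An *atlas of $\epsilon$-certificates* is a finite cover of $\mathcal F$ by relatively open sets $U_\alpha$, together with probes $(Q_\alpha,x_\alpha)$, such that $(Q_\alpha,x_\alpha)$ is an $\epsilon$-certificate for every $f\in U_\alpha$. The atlas has *order $k$* if no instance lies in more than $k$ of the sets. The number of sets is immaterial.

**Theorem 3.2.** *Assume that a convex family has an atlas of order $k$ consisting of $\epsilon$-certificates of size at most $C$. Then for every nonempty $S\subseteq Y$ there are at most $k$ probes of the atlas that, with tolerance $\epsilon$, delete at least $|S|/k$ points of $S$ for every instance. Consequently, a deterministic method finds and certifies an $\epsilon$-solution in at most*

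$$kC(1+k\ln M)$$

*calls.*

Atlases of small order arise when a certificate can be located at a point of a low-dimensional space that depends continuously on the instance. No modulus of continuity is needed.

Call $x\in K$ *stationary* for $f$ on $K$ if $\langle\nabla f(x),y-x\rangle\ge0$ for all $y\in K$.

**Corollary 3.1.** *Let $K\subset\mathbb R^n$ be a solid of diameter $D$. Let $\mathcal F$ be a convex compact subset of $C^1(K)$ whose members have gradients bounded by $L$ and Lipschitz continuous with a common constant. Assume that every stationary point of every $f\in\mathcal F$ minimizes $f$ on $K$. Then for every $\epsilon>0$ a deterministic method minimizes any $f\in\mathcal F$ within $\epsilon$ using*

$$O(1)\,n^3\ln(2+LD/\epsilon)$$

*evaluations of $f$ and $\nabla f$.*

The bound involves neither the Lipschitz constant of the gradients nor a condition number. The assumption on stationary points holds, for instance, for functions that are invex with a common kernel $v$ of feasible directions (Hanson [12]):

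$$f(y)-f(x)\ge\langle\nabla f(x),v(x,y)\rangle.$$

For the special case of geodesic convexity, a query bound logarithmic in the accuracy is due to Rusciano [20].

## 4. Inexact oracles.

A bounded-error algorithm need not produce a certificate in the sense of (5). If it tolerates errors in the oracle, it nevertheless gives rise to a convex structure.

In this section all answers are scalars in $[0,1]$. A *$\delta$-table* for $f$ is a map $a:\mathcal Q\to\delta\mathbb Z$ with $|a(q)-f[q]|\le\delta$ for all $q$.

**Theorem 4.1.** *Consider a convex family with scalar answers in $[0,1]$, and let $\epsilon\ge0$ and $\delta,\eta\in(0,1]$. Suppose that a randomized or quantum algorithm makes $N\ge1$ queries to an arbitrary $\delta$-table for $f\in\mathcal F$ and estimates $\mathrm{Opt}(f)$ within $\epsilon$ with probability at least $2/3$. Put $W=72N^2/\delta$.*

*Then the family has a convex structure of defect $2\epsilon+\eta/2$, cost $1$, and width $2W$. In particular, a classical randomized method making $\lceil8W^2\eta^{-2}\ln M\rceil$ exact calls returns a point $x$ with*

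$$\mathbb E f(x)\le\mathrm{Opt}(f)+2\epsilon+\eta.$$

## 5. Application: submodular functions on products of lattices.

Let $\mathcal L_1,\dots,\mathcal L_n$ be finite lattices, each with at least two elements. Put $Y=\mathcal L_1\times\dots\times\mathcal L_n$ and $m=\sum_i|\mathcal L_i|$. We write $\hat0$ and $\hat1$ for least and greatest elements. A function on a lattice is *submodular* if

$$f(a)+f(b)\ge f(a\wedge b)+f(a\vee b)\qquad\forall a,b.$$

These functions form a convex cone.

We construct for them a convex structure of defect $0$ with deterministic queries. It depends on $p\in\Delta(Y)$ only through the marginals $p_i\in\Delta(\mathcal L_i)$. The search can therefore take place in the polytope

$$\mathcal P=\Delta(\mathcal L_1)\times\dots\times\Delta(\mathcal L_n),$$

whose vertices we identify with the points of $Y$. The construction is direct and does not use Theorem 3.1.

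### 5.1. A single lattice.

The chain in the next statement is an analogue of the Harder–Narasimhan filtration, obtained without modularity or a rank function.

**Proposition 5.1.** *Let $\mathcal L$ be a finite lattice with $\hat0\ne\hat1$, and let $p\in\Delta(\mathcal L)$. There exist a chain $\hat0=c_0<c_1<\dots<c_r=\hat1$ and slopes $1\ge\theta_1\ge\dots\ge\theta_r\ge0$ such that, for every submodular $g:\mathcal L\to\mathbb R$ and every $j$,*

$$\mathbb E_{a\sim p}\big[g(a\wedge c_j)-g(a\wedge c_{j-1})\big]\ge\theta_j\big[g(c_j)-g(c_{j-1})\big].\tag{8}$$

*For rational $p$, they can be computed in time polynomial in $|\mathcal L|$ and the bit size of $p$.*

### 5.2. The product.

Given $p\in\mathcal P$, apply Proposition 5.1 to each $p_i$. Merge the steps of the $n$ chains in order of nonincreasing slope, keeping the order within each chain. This gives a chain

$$\hat0=z^0<z^1<\dots<z^T=\hat1$$

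in $Y$, with $T\le m$ and slopes $\vartheta_1\ge\dots\ge\vartheta_T$. Step $t$ changes a single coordinate $i(t)$, from $a_t$ to $b_t$.

Let $f_t(a)$ be the value of $f$ at the point obtained from $z^t$ by replacing coordinate $i(t)$ with $a$. Set

$$\ell_p(y)=f(\hat0)+\sum_{t=1}^T\big[f_t(y_{i(t)}\wedge b_t)-f_t(y_{i(t)}\wedge a_t)\big].\tag{9}$$

Each term depends on one coordinate of $y$, so $\ell_p$ extends to an affine function on $\mathcal P$. It is determined by $O(m^2)$ values of $f$, at points that depend only on $p$.

**Proposition 5.2.** *For every submodular $f:Y\to\mathbb R$ and every $p\in\mathcal P$, with $\vartheta_0=1$ and $\vartheta_{T+1}=0$,*

$$\text{(a)}\quad\ell_p(y)\le f(y)\quad\forall y\in Y,\qquad\qquad\text{(b)}\quad\ell_p(p)\ge\sum_{t=0}^T(\vartheta_t-\vartheta_{t+1})f(z^t)\ge\min_tf(z^t).\tag{10}$$

These are the inequalities (6), with the trial point equal to $z^t$ with probability $\vartheta_t-\vartheta_{t+1}$. For two-element factors, (9) is the greedy vector of Edmonds [7].

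We do not claim that $\ell_p$ supports the convex envelope of $f$ at $p$. As in the round-or-cut technique of Carr et al. [4], it is enough that every cut comes with a solution of matching value.

**Theorem 5.1.** *Let finite lattices $\mathcal L_1,\dots,\mathcal L_n$ be given by their meet and join tables. Let $f:Y\to\mathbb Z$ be submodular and given by a value oracle, with $|f|\le B$ for a given integer $B\ge1$. A deterministic algorithm finds a minimizer of $f$ using $O(m^4\ln(mB))$ oracle calls and time polynomial in $m$ and $\log B$.*

*It also returns a convex combination of functions (9) that is at least $\mathrm{Opt}(f)-1/2$ on $Y$, which certifies optimality.*

## 6. Proofs.

### 6.1. Two lemmas.

The first lemma is the theorem of the alternative of Fan et al. [8].

**Lemma 6.1.** *Let $\psi_1,\dots,\psi_r$ be real-valued convex functions on a convex set. If $\max_j\psi_j\ge0$ everywhere, then some convex combination of the $\psi_j$ is nonnegative everywhere.*

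**Lemma 6.2.** *For fixed $Q$ and $y$, the function $f\mapsto\underline f_Q(y)$ is convex on $\mathcal F$, and $0\le\underline f_Q(y)\le f(y)$.*

*Proof.* Let $g,g'\in\mathcal F$ agree on $Q$ with $f,f'$, respectively, and let $\lambda\in[0,1]$. Then $\lambda g+(1-\lambda)g'$ belongs to $\mathcal F$ and agrees on $Q$ with $\lambda f+(1-\lambda)f'$. Its value at $y$ is $\lambda g(y)+(1-\lambda)g'(y)$. Taking infima over $g$ and $g'$ proves convexity. The bounds hold because objective values are nonnegative and $g=f$ is allowed in (4). □

### 6.2. Proof of Proposition 2.1.

Part (i) is the weighted sum of the inequalities (7) at an optimal $y$.

For (ii), let $e_t$ be the vector returned in round $t$ by the experiment at $p^t$. Take

$$p^t(y)\propto\exp\Big(-\beta\sum_{s<t}e_s(y)\Big),\qquad\beta=R^{-1}\sqrt{8\ln(M)/T}.$$

The standard bound for exponential weights (Cesa-Bianchi and Lugosi [5, Theorem 2.2]) states that, for all vectors $e_t$ with $\max e_t-\min e_t\le R$ and all $y$,

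$$\sum_t\langle e_t,p^t-\mathbf 1_y\rangle\le R\sqrt{T\ln(M)/2}.$$

Take expectations and apply (6) conditionally on the past. □

### 6.3. Proof of Theorem 3.1.

(i) Fix $p$. With each of the finitely many probes of size at most $C$, associate the function

$$\psi_{Q,x}(f)=\sum_{y\in Y}p(y)\underline f_Q(y)-f(x)+\epsilon.$$

These functions are convex by Lemma 6.2. Their maximum is nonnegative on $\mathcal F$, since every $f$ has an $\epsilon$-certificate.

Lemma 6.1 gives a distribution on probes under which $\mathbb E\psi_{Q,x}(f)\ge0$ for all $f\in\mathcal F$. This is (6b). Inequality (6a) and the bound on the width follow from Lemma 6.2.

(ii) Fix $f$ and a nonempty $S$. Draw the probe and, independently, a uniform $y\in S$. Put

$$Z=\underline f_Q(y)-f(x)+\epsilon.$$

Then $Z\le2$ and $\mathbb EZ\ge0$, and $y$ is deleted exactly when $Z\ge-\eta$. If $\rho$ is the probability of this event, then $0\le2\rho-\eta(1-\rho)$. Thus $\rho\ge\eta/3$.

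It follows that after $t$ steps $\mathbb E|S|\le Me^{-\eta t/3}$. The expected number of steps is therefore at most

$$\sum_{t\ge0}\min\{1,Me^{-\eta t/3}\}\le1+\int_0^\infty\min\{1,Me^{-\eta t/3}\}\,dt=1+\frac{3(1+\ln M)}\eta.\qquad\square$$

### 6.4. Proof of Proposition 3.1.

(i) $1^0$. *The family.* Put $K=cB$ and $X=Y=\{0,1,\dots,m\}$. An instance is specified by a distribution $\lambda$ on $\{1,\dots,m\}$ and nonnegative *cells* $a^\pm_{t,j}$, for $1\le t<m$ and $1\le j\le K$, subject to

$$\sum_ja^-_{t,j}=\sum_{y\le t}\lambda_y,\qquad\sum_ja^+_{t,j}=\sum_{y>t}\lambda_y.$$

The objective is $f(0)=1/(4B)$ and $f(y)=1-\lambda_y$ for $y\ge1$. A query reads one objective value or one cell. The resulting tables of values and cells form a convex set.

$2^0$. *Certificates.* Suppose first that $\lambda_y\ge1/2$ for some $y$. Query $0$ and $y$. In every consistent instance all other values are at least $1/2\ge f(y)$, so the better of the two queried points is certified optimal.

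Otherwise some threshold $t$ has mass at least $1/4$ on each side. Query $0$ and the $c$ largest cells on each side of $t$. Every consistent instance has mass at least $c/(4K)=1/(4B)$ on each side. Hence all its values are at least $1/(4B)=f(0)$.

$3^0$. *The lower bound.* Choose $y\in\{1,\dots,m\}$ and positions $j_t\in\{1,\dots,K\}$ independently and uniformly. Let $\lambda=\mathbf 1_y$, and let the only nonzero cell at threshold $t$ be in position $j_t$. The only $\frac1{5B}$-solution is $y$.

It suffices to consider a deterministic method that makes $N$ calls and succeeds with probability at least $1/2$ on this random instance. We allow a query at $(t,j)$ to reveal both cells. Say that $t$ is *hit* when $(t,j_t)$ is queried.

As long as $t$ has not been hit and at most $K/2$ of its positions have been tried, a further query hits it with conditional probability at most $2/K$. At most $2N/K$ thresholds receive more than $K/2$ queries. The expected number of thresholds hit is thus at most $4N/K$. With probability at least $3/4$, this number is at most $H=\lfloor16N/K\rfloor$.

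Now fix the positions $j_t$. Until $y$ is queried or output, the run is determined by one bit for each threshold hit. Each string of $H$ bits therefore leads to at most $N+1$ points being queried or output. So at most $2^H(N+1)$ values of $y$ give a successful run with at most $H$ hits, and

$$\frac12\le\frac14+\frac{2^{16N/K}(N+1)}m.$$

Since $N+1\le2K\cdot2^{N/K}$, we obtain

$$2^{17N/K}\ge\frac m{8K}\ge\frac{\sqrt m}8\ge m^{1/4},$$

which is the claimed bound.

(ii) Take $\mathcal Q=X=Y$ and $\mathcal F=\{f\in[0,1]^Y:\sum_yf(y)\le\epsilon M\}$. Each instance has a point of value at most $\epsilon$, and that point is an $\epsilon$-certificate.

Answer $1$ to every query of a deterministic method. Let $f$ equal $1$ at the queried points and at the output, and $0$ elsewhere. Then $f\in\mathcal F$ and $\mathrm{Opt}(f)=0$, while the output has value $1$. □

### 6.5. Proof of Theorem 3.2.

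Put $\Gamma_\alpha(f,y)=\underline f_{Q_\alpha}(y)-f(x_\alpha)+\epsilon$. This function is convex in $f$, and probe $\alpha$ deletes $y$ exactly when $\Gamma_\alpha(f,y)\ge0$.

Let $\mathcal N$ consist of the nonempty index sets $\sigma$ with $\bigcap_{\alpha\in\sigma}U_\alpha\ne\varnothing$. Each has at most $k$ elements. Suppose that the first claim fails for some $S$. Then for every $\sigma\in\mathcal N$ there is an instance $f_\sigma$ for which the probes in $\sigma$ together delete fewer than $|S|/k$ points of $S$.

Let $P\subseteq\mathcal F$ be the convex hull of the finitely many $f_\sigma$. On $P$ define the continuous functions

$$\varphi_\alpha(f)=\min\{1,\operatorname{dist}(f,\mathcal F\setminus U_\alpha)\},\qquad\lambda_\sigma(f)=\Big[\min_{\alpha\in\sigma}\varphi_\alpha(f)-\max_{\alpha\notin\sigma}\varphi_\alpha(f)\Big]_+.$$

Here the distance to the empty set is $+\infty$, and an empty maximum is $0$. Note that $\varphi_\alpha(f)>0$ exactly when $f\in U_\alpha$.

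The sets $\sigma$ with $\lambda_\sigma(f)>0$ are the nonempty sets of the form $\{\alpha:\varphi_\alpha(f)>s\}$ with $s\ge0$. They belong to $\mathcal N$ and are nested, so there are at least one and at most $k$ of them. Hence

$$f\ \mapsto\ \frac{\sum_{\sigma\in\mathcal N}\lambda_\sigma(f)f_\sigma}{\sum_{\sigma\in\mathcal N}\lambda_\sigma(f)}$$

maps $P$ continuously into itself. By Brouwer's theorem it has a fixed point $f$.

Choose $\alpha$ maximizing $\varphi_\alpha(f)$. Then $f\in U_\alpha$, and $f$ is a convex combination of at most $k$ instances $f_\sigma$, all with $\alpha\in\sigma$. Each of these instances loses fewer than $|S|/k$ points, so some $y\in S$ survives for all of them. In particular, $\Gamma_\alpha(f_\sigma,y)<0$ for each of them.

By convexity, $\Gamma_\alpha(f,y)<0$. This contradicts the fact that probe $\alpha$ is an $\epsilon$-certificate for $f$, and proves the first claim.

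With these probes, Algorithm 3.1 has $|S|\le Me^{-t/k}$ after $t$ steps. It stops within $1+k\ln M$ steps, each costing at most $kC$ calls. □

### 6.6. Proof of Corollary 3.1.

The functions

$$G(f,x)=\max_{y\in K}\langle\nabla f(x),x-y\rangle,\qquad E(f,x)=f(x)-\min_Kf$$

are continuous and nonnegative on the compact set $\mathcal F\times K$. By assumption they have the same zeros. Hence there are $\beta,\beta'>0$ such that

$$G<\beta\ \Rightarrow\ E\le\epsilon/2,\qquad\qquad E<\beta'\ \Rightarrow\ G<\beta/2.\tag{11}$$

Let $H>0$ be a common Lipschitz constant of the gradients. Let $x_t(f)$ be the iterates of projected gradient descent with step $1/H$, started at a fixed point of $K$. Each iterate is continuous in $f$, and

$$f(x_{t+1})\le f(x_t)-\tfrac H2\|x_{t+1}-x_t\|^2.$$

Therefore all limit points are stationary, and $E(f,x_t(f))$ decreases to $0$. By Dini's theorem the convergence is uniform on $\mathcal F$. By (11), we can fix $t$ with $G(f,x_t(f))<\beta/2$ for all $f$.

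Cover $K$ by finitely many nonempty relatively open sets $V_\alpha$ so that no point lies in more than $n+1$ of them. Their diameters can be made arbitrarily small, by using the open vertex stars of a fine triangulation of $\mathbb R^n$. Pick $x^\alpha\in V_\alpha$ and set

$$U_\alpha=\{f\in\mathcal F:\ x_t(f)\in V_\alpha\}.$$

For small enough diameters, uniform continuity gives $G(f,x^\alpha)<\beta$ for $f\in U_\alpha$. This inequality depends only on the answer at $x^\alpha$. By (11), that single query certifies accuracy $\epsilon/2$.

Let $Y$ be an $\epsilon/(2L)$-net of $K$ with $\ln M=O(n\ln(2+LD/\epsilon))$. Let $\mathcal Q=X$ consist of $Y$ and the points $x^\alpha$. We have built an atlas of order $n+1$ with $C=1$. Rescaling the objective values to $[0,1]$ does not affect the bound of Theorem 3.2.

That theorem gives a point within $\epsilon/2$ of the minimum over $Y$, and thus within $\epsilon$ of the minimum over $K$, in $O(n^2\ln M)$ calls. □

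### 6.7. Proof of Theorem 4.1.

Randomized algorithms are a special case of quantum ones. We use the hybrid bound of Bennett et al. [1] in the following form. Run an $N$-query algorithm on a table, and let $\pi(q)$ be the squared amplitude of query $q$, averaged over the $N$ calls. If the table is changed only on a set $E$, then the probability of any output event changes by at most $2N\sqrt{\pi(E)}$.

$1^0$. Fix $h\in\mathcal F$. Round its answers to the nearest multiples of $\delta$, and let $\pi_h$ be the distribution $\pi$ for this table.

Suppose that $g\in\mathcal F$ satisfies $\mathrm{Opt}(g)<\mathrm{Opt}(h)-2\epsilon$. Put $E=\{q:|g[q]-h[q]|>\delta/2\}$. The table for $h$ can be turned into a $\delta$-table for $g$ by changes on $E$ alone.

The event that the estimate is at least $\mathrm{Opt}(h)-\epsilon$ has probability at least $2/3$ before the change and at most $1/3$ after it. Therefore $\pi_h(E)\ge1/(36N^2)$, and

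$$\mathbb E_{q\sim\pi_h}|g[q]-h[q]|\ge1/W.$$

Since objective values lie in $[0,1]$, we conclude that for *all* $g\in\mathcal F$ and $y\in Y$,

$$g(y)-\mathrm{Opt}(h)+2\epsilon+W\,\mathbb E_{q\sim\pi_h}|g[q]-h[q]|\ge0.$$

$2^0$. The left side is a maximum of finitely many affine functions of $g$, indexed by sign vectors. Lemma 6.1 provides $s_{h,y}\in[-1,1]^{\mathcal Q}$ such that

$$e_{h,q}(g;y)=\mathrm{Opt}(h)-2\epsilon-W s_{h,y}(q)\big(g[q]-h[q]\big)$$

satisfies

$$\mathbb E_{q\sim\pi_h}e_{h,q}(g;y)\le g(y)\qquad\forall g\in\mathcal F,\ y\in Y.\tag{12}$$

$3^0$. Choose a finite set $\mathcal H\subseteq\mathcal F$ such that the answers of every $f\in\mathcal F$ are uniformly within $\eta/(2W+2)$ of those of some $h\in\mathcal H$. Let $x_h$ minimize $h$ on $Y$. For $p\in\Delta(Y)$, consider the affine functions

$$\psi_h(f)=\mathbb E_{y\sim p}\mathbb E_{q\sim\pi_h}e_{h,q}(f;y)-f(x_h)+2\epsilon+\eta/2,\qquad h\in\mathcal H.$$

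By the choice of $\mathcal H$, their maximum is nonnegative. Lemma 6.1 gives a distribution on $\mathcal H$ with $\mathbb E\psi_h\ge0$ on $\mathcal F$.

The experiment draws $h$ from this distribution and then $q$ from $\pi_h$. It returns $x=x_h$ and $e=e_{h,q}(f;\cdot)$. This requires one call, and the width is at most $2W$. Inequality (6a) follows from (12), and (6b) holds with defect $2\epsilon+\eta/2$.

Finally, apply Proposition 2.1(ii) with $f_t\equiv f$ and $T=\lceil8W^2\eta^{-2}\ln M\rceil$, and output $x^t$ for a uniformly random $t$. □

### 6.8. Proof of Proposition 5.1.

For an unordered pair of incomparable elements $a,b$, put

$$u_{ab}=\mathbf 1_a+\mathbf 1_b-\mathbf 1_{a\wedge b}-\mathbf 1_{a\vee b}\in\mathbb R^{\mathcal L}.$$

All sums over $\{a,b\}$ below run over such pairs. Let $\mathcal U$ be the convex cone generated by these vectors. Every submodular $g$ has a nonnegative inner product with every element of $\mathcal U$.

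Let $T_c$ be the linear map with $T_c\mathbf 1_a=\mathbf 1_{a\wedge c}$. Inequality (8) follows from

$$(T_{c_j}-T_{c_{j-1}})p-\theta_j(\mathbf 1_{c_j}-\mathbf 1_{c_{j-1}})\in\mathcal U,\tag{13}$$

which we now establish.

$1^0$. *A balance equation.* Let $h(a)=|\{b:b\le a\}|$. This function is strictly increasing and takes positive integer values. For $\kappa>1$ and $z\in\Delta(\mathcal L)$, put

$$w_a=\kappa^{h(a)}z_a,\qquad V(z)=p-z-\sum_{\{a,b\}}w_aw_b\,u_{ab}.$$

The coordinates of $V(z)$ sum to zero. Every negative contribution to $V_a(z)$ contains the factor $z_a$, so $V_a(z)\ge-Az_a$ for some constant $A=A(\kappa)>0$. Hence $z\mapsto z+V(z)/A$ maps the simplex continuously into itself. By Brouwer's theorem, some $z=z(\kappa)$ satisfies

$$p-z=\sum_{\{a,b\}}w_aw_b\,u_{ab}.\tag{14}$$

$2^0$. *Passing to the limit.* For incomparable $a,b$ we have $h(a\vee b)\ge1+\max\{h(a),h(b)\}$. The function $g_0=-3^h$ therefore satisfies $\langle g_0,u_{ab}\rangle>0$.

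Taking the inner product of (14) with $g_0$ shows that the products $w_aw_b$ of incomparable pairs are bounded uniformly in $\kappa$. Along a sequence $\kappa\to\infty$ we may thus assume that $z\to\bar z$ and $w_aw_b\to\rho_{ab}\ge0$. Then

$$p-\bar z=\sum_{\{a,b\}}\rho_{ab}\,u_{ab}.\tag{15}$$

If $\bar z_c>0$, then $w_c\to\infty$. Consequently the support of $\bar z$ contains no incomparable pair. Adding $\hat0$ and $\hat1$ to it gives a chain $c_0<\dots<c_r$. Put

$$\theta_j=\sum_{i\ge j}\bar z_{c_i}.$$

These slopes are nonincreasing and lie in $[0,1]$. Moreover,

$$(T_{c_j}-T_{c_{j-1}})\bar z=\theta_j(\mathbf 1_{c_j}-\mathbf 1_{c_{j-1}}).\tag{16}$$

$3^0$. We claim that if $\rho_{ab}>0$ and $c$ belongs to the chain, then *either both $a$ and $b$ are $\le c$, or one of them is $\ge c$.*

This is clear for $c=\hat0$ and $c=\hat1$, so let $\bar z_c>0$. If the claim fails, we may assume that $a$ is incomparable with $c$ and that $b\not\ge c$.

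The product $w_aw_c$ is bounded, whereas $w_aw_b\to\rho_{ab}>0$. Hence $w_c/w_b$ is bounded, and $w_b\to\infty$. Then $w_bw_c\to\infty$, so $b$ must be comparable with $c$. This forces $b<c$. But in that case

$$\frac{w_b}{w_c}\le\frac1{\kappa z_c}\to0,$$

a contradiction. The claim is proved.

$4^0$. Let $\rho_{ab}>0$. If $a,b\le c$, then $T_cu_{ab}=u_{ab}$. If one of the two elements is $\ge c$, say $b$, then

$$T_cu_{ab}=\mathbf 1_{a\wedge c}+\mathbf 1_c-\mathbf 1_{a\wedge c}-\mathbf 1_c=0.$$

Once the first alternative holds for an element of the chain, it holds for all later ones. Therefore $(T_{c_j}-T_{c_{j-1}})u_{ab}$ equals $0$ or $u_{ab}$. Applying $T_{c_j}-T_{c_{j-1}}$ to (15) and using (16) gives (13).

$5^0$. *Computation.* For $a<b$, let

$$\Theta(a,b)=\{\theta\in[0,1]:\ (T_b-T_a)p-\theta(\mathbf 1_b-\mathbf 1_a)\in\mathcal U\}.$$

This is a closed interval, possibly empty. Its endpoints are found by two linear programs with $O(|\mathcal L|^2)$ variables. Put $\theta^*(\hat0)=1$, and compute, along a linear extension of $\mathcal L$,

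$$\theta^*(b)=\max\{\theta:\ \theta\in\Theta(a,b)\text{ and }\theta\le\theta^*(a)\text{ for some }a<b\},$$

with value $-\infty$ if there is no such $\theta$.

By induction, $\theta^*(b)$ is the largest possible last slope of a chain from $\hat0$ to $b$ that satisfies (13) with nonincreasing slopes. By $4^0$, $\theta^*(\hat1)\ge0$, and backtracking recovers a chain. Every finite value computed is $1$ or an endpoint of one of the intervals, so bit sizes remain polynomial. □

### 6.9. Proof of Proposition 5.2.

(a) Fix $y$ and a step $t$, and write $i=i(t)$. Let $v=y\wedge z^t$. Let $v'$ be $z^t$ with coordinate $i$ replaced by $y_i\wedge a_t$.

Then $v\wedge v'=y\wedge z^{t-1}$, while $v\vee v'$ is $z^t$ with coordinate $i$ replaced by $y_i\wedge b_t$. Submodularity gives

$$f(y\wedge z^t)-f(y\wedge z^{t-1})\ge f_t(y_i\wedge b_t)-f_t(y_i\wedge a_t).$$

Summing over $t$, the left sides telescope to $f(y)-f(\hat0)$. This proves (10a).

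(b) Each $f_t$ is submodular on $\mathcal L_{i(t)}$, with $f_t(b_t)=f(z^t)$ and $f_t(a_t)=f(z^{t-1})$. Applying (8) to every term of (9), we get

$$\ell_p(p)\ge f(z^0)+\sum_{t=1}^T\vartheta_t\big[f(z^t)-f(z^{t-1})\big]=\sum_{t=0}^T(\vartheta_t-\vartheta_{t+1})f(z^t).$$

The coefficients on the right are nonnegative and sum to $1$. □

### 6.10. Proof of Theorem 5.1.

Drop the coordinate of $\hat0$ in each factor. Then $\mathcal P$ is a polytope in $[0,1]^d$, where $d=m-n$, and its volume is at least $1/d!$. By (9), every $\ell_p$ varies by at most $4mB$ on $\mathcal P$.

We use the finite-precision central-cut ellipsoid method (Grötschel et al. [11, §3.2]). Over polynomially many steps it keeps all numbers of polynomial size. It retains every point of the initial ball that satisfies all cuts, and it reduces the volume by a factor $e^{-\Omega(1/d)}$ per step.

Start with a ball of radius $d$ containing $\mathcal P$. At a center outside $\mathcal P$, cut with a violated inequality of $\mathcal P$. At a center $p\in\mathcal P$, compute $\ell_p$ and the values $f(z^t)$, and keep the half-space

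$$\{p':\ \ell_p(p')\le\ell_p(p)\}.$$

Stop if $\ell_p$ is constant, or once the volume is below $(8mB)^{-d}/d!$.

This takes $O(m^2\ln(mB))$ steps. Each step uses $O(m^2)$ oracle calls and, by Proposition 5.1, polynomial time. At least one center lies in $\mathcal P$, since otherwise all of $\mathcal P$ would be retained.

Let $p^1,\dots,p^\tau$ be the centers lying in $\mathcal P$. Let $f_{\rm best}$ be the least value of $f$ on their chains. By (10b), $\ell_{p^s}(p^s)\ge f_{\rm best}$ for all $s$. We claim that

$$\max_s\ell_{p^s}(p')\ge f_{\rm best}-\tfrac12\qquad\forall p'\in\mathcal P.\tag{17}$$

This is immediate if one of the functions is constant. Otherwise, suppose that some $p'$ violates (17), and consider the set

$$p'+\frac1{8mB}(\mathcal P-p')\subseteq\mathcal P.$$

On this set every $\ell_{p^s}$ is below $f_{\rm best}$, so the set satisfies all cuts. Its volume is at least $(8mB)^{-d}/d!$, which contradicts the stopping rule. Thus (17) holds.

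Applying (17) at the vertices and using (10a), we get $f(y)\ge f_{\rm best}-1/2$ for all $y\in Y$. By integrality, $f_{\rm best}=\mathrm{Opt}(f)$.

Finally, (17) and linear programming duality give convex weights $\xi_s$, computable in polynomial time, with

$$\sum_s\xi_s\ell_{p^s}\ge\mathrm{Opt}(f)-\tfrac12\quad\text{on }\mathcal P.$$

The left side is separable, so this certificate can be checked by minimizing over one factor at a time. □
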